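\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}

\title{Synthetic Control Inference\\ When Adoption Dates Respond to Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study staggered adoption when policy makers choose their dates, within a known window, by an unknown rule. The rule may respond to the results of early adopters and to the current untreated outcomes that adoption then hides. Treatment effects are unrestricted. Taking the joint law of untreated outcomes and policy makers' signals as given, we find a necessary and sufficient condition for identification under all such rules. In Gaussian panels it says that each unit has a dynamic synthetic control whose residual cannot be predicted one period ahead. When such controls can be estimated consistently, we obtain asymptotically unbiased estimators of the total effect at every event time, with a fixed number of units. Under stationarity and ergodicity, we give an end-of-sample test whose worst-case size over all outcome-based rules converges to the nominal level. In a Gaussian factor model with known loadings and dynamics, and a window that is short relative to the numbers of eligible units and donors, our estimator of the impact effect is asymptotically minimax. With additive time effects, selection on the current shock multiplies that minimax risk by the length of the window, and one period of foresight makes consistent estimation impossible.
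\end{abstract}

\section{Introduction}

Governments choose when to reform. They watch the places that went first, and they tend to act when their own situation turns bad (see Ashenfelter, 1978, for the same behavior among workers). The process that staggers the adoption of a policy therefore also ties its dates to the outcomes by which it will be judged.

Cao, Lu and Wu (2019) motivate their synthetic control method by this kind of learning among policy makers. With a fixed number of units and a long pre-treatment period, they use not-yet-treated units to obtain asymptotically unbiased estimates of dynamic effects and a valid end-of-sample test. Their theory holds the adoption dates fixed, and this matters. Suppose that residuals are i.i.d., that the policy has no effect, and that a single unit adopts the first time its residual is large enough to be significant. Over a window of $S$ dates, a level-$\alpha$ test of the impact effect rejects with limiting probability $1-(1-\alpha)^S$. For $\alpha=0.05$ and $S=10$ this is $0.40$.

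In this paper we ask what can be learned when the adoption rule is left unspecified. We assume that it is known which units were eligible to adopt and when the window opened, and that a policy affects only its adopter, from the adoption date on. We then restrict only what the policy makers know. They may coordinate, use deterministic thresholds, and act on the very outcome $y_{it}(0)$ that their adoption at date $t$ conceals. There are four results.

First, we characterize identification (Theorem \ref{thm:id}). For any given law of untreated outcomes and signals, one condition is necessary and sufficient for recovering the joint law of each unit's adoption date and counterfactual path. In Gaussian panels it is equivalent to the existence of a dynamic synthetic control whose residual has mean zero given the information behind the \emph{previous} decision. Sequential exogeneity asks for this given the information behind the current decision. In these panels, that standard assumption can thus be relaxed by one period, and no method can relax it further while still identifying the impact effect under all rules.

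Second, given consistent estimates of such controls, we construct an asymptotically unbiased estimator of any weighted total of effects (Theorem \ref{thm:est}). Normality is not needed. If units adopt on bad shocks, then those that keep waiting have had good ones, by an amount that offsets the selection exactly in expectation. The estimator therefore \emph{adds} the residuals of not-yet-treated units to those of the adopters, where a comparison with these units would subtract them.

Third, we calibrate the end-of-sample test against the least favorable adoption rule, which is learned from the pre-treatment data (Theorem \ref{thm:inf}). For stationary ergodic data and rules based on outcome histories, the worst-case size converges to the nominal level. No mixing rate is needed.

Fourth, we work out the limits of the approach in factor models (Section \ref{sec:factor}). In a Gaussian model with $r$ factors known to the policy makers and unit-specific AR($p$) errors, $r(p+1)$ ineligible donors are generically necessary and sufficient. Given enough donors, we determine which aggregates remain identified under any amount of foresight. In a Gaussian benchmark with known loadings, known common dynamics, $n$ eligible units and $J$ donors, we prove a lower bound over all estimators. Put $\mu=1/n+1/J$. With additive time effects, the minimax mean squared error for the impact effect per eligible unit is as follows.
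\begin{center}
\begin{tabular}{ll}
\hline\hline
Adoption may respond to & Minimax risk\\
\hline
past shocks & $\mu$\\
past and current shocks & $(1+o(1))\,S\mu$, as $S\mu\to0$\\
also next period's shocks & at least $1/(2\pi)$, for all $n,J$ and $S\ge2$\\
\hline\hline
\end{tabular}
\end{center}

This work draws on three literatures. The first concerns inference for synthetic controls, including Chernozhukov, W\"uthrich and Zhu (2021) and Cattaneo et al.\ (2025). Our test extends the use that Cao, Lu and Wu (2019) make of Andrews (2003). Kohler and Walk (2013) showed that optimal stopping rules can be learned from one ergodic path. We need the value of a similar control problem.

The second concerns selection in panels. Ghanem, Sant'Anna and W\"uthrich (2022) characterize when parallel trends holds for all selection rules based on a given information set. We borrow this way of posing the problem and apply it to identification by any method. Marx, Tamer and Tang (2022) show that optimal stopping can break parallel trends. Arkhangelsky and Hirshberg (2023), Wang and Xu (2026) and Zhang (2026) allow selection on latent heterogeneity and past outcomes in large panels, but exclude selection on the current idiosyncratic shock. Tang (2026) allows selection on heterogeneous dynamics but not on transitory shocks. Freyaldenhoven, Hansen and Shapiro (2019) handle a contemporaneous confounder with the help of a proxy.

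The third supplies the ideas behind our estimator. Totals over an eligible population reveal calendar-time effects under arbitrary selection (Bloom, 1984; Heckman and Robb, 1985; de Chaisemartin and D'Haultf{\oe}uille, 2018). Lags of an endogenous regressor are valid instruments when errors are unpredictable (Arellano and Bond, 1991). Dropout that depends on the current response (Diggle and Kenward, 1994) can be corrected using outside information on the complete data (Hirano et al., 2001). We combine these ideas with the identity of Wald (1944) to reach unrestricted event-time effects. To our knowledge the resulting estimator, the necessary and sufficient conditions, the worst-case test and the minimax bounds are new.

Section 2 develops the method and Section 3 studies it in factor models. Section 4 discusses its scope. Appendix A contains the proofs, and Appendix B verifies the high-level assumptions from primitive conditions.

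\section{Synthetic Control Methods for Endogenous Adoption of Policies}

In this section $N$ and $S$ are fixed, and limits are taken as $T\to\infty$.

\subsection{A Rubin model with adoption rules}

We observe $N$ units at dates $t=1-T,\dots,S$. The $n\ge1$ \emph{eligible} units $i\in\E$ may adopt in the window $1,\dots,S$. The remaining $J\ge0$ \emph{donors} $j\in\D$ cannot. Let $G_i\in\{1,\dots,S,\infty\}$ be the adoption date of $i\in\E$. A possible value $g$ of $G=(G_i)_{i\in\E}$ is called a \emph{schedule}. Observed outcomes are
\[
y_{it}=y_{it}(0)+\tau_{it},
\]
where $\tau_{it}=0$ for donors and for $t<G_i$. The other effects are arbitrary random variables. All outcomes are integrable. We write $y_i$, $y_i(0)$ and $\tau_i$ for the vectors over the window.

Decisions at date $t$ are based on the information
\[
\I_t=\sigma(X_1,\dots,X_t,U),\qquad 1\le t\le S,
\]
and $\I_0$ is trivial. The signals $X_t$ are arbitrary and may contain outcomes, realized effects and latent variables. The randomization $U$ is uniform on $[0,1]$ and independent of the signals and untreated outcomes. A rule $G$ is \emph{admissible} if $\{G_i\le t\}\in\I_t$ for all $i$ and $t$. In the leading case, $\I_t$ contains the untreated outcomes of all units up to and including date $t$.

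The parameters of interest are the \emph{aggregates}
\[
\gamma=\sum_{i\in\E}w_i(G_i)'\tau_i ,
\]
where $w_i(g)\in\mathbb R^S$ is nonrandom and $w_{it}(g)=0$ for $t<g$. The choice $w_{it}(g)=\one\{t=g+s-1\}$ gives the total effect at event time $s$,
\[
\gamma^{(s)}=n_s\,\mathrm{ATT}^e_s,\qquad n_s=\#\{i:G_i+s-1\le S\}.
\]
We call $\gamma^{(1)}$ the \emph{impact effect}. Cohort totals and contrasts between fixed groups of units are also aggregates. Since $n_s$ is observed, intervals for $\gamma^{(s)}$ give intervals for $\mathrm{ATT}^e_s$ whenever $n_s>0$. Unbiasedness carries over to $\mathrm{ATT}^e_s$ if $n_s$ is nonrandom.

\subsection{An identification condition}

Fix the joint law of the signals and the untreated panel. This idealizes what a long pre-treatment period can teach, and it only strengthens our negative results. A quantity is \emph{identified} if it takes the same value under any two choices of admissible rule and effects that give the data $(G,y)$ the same law.

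Let $O$ collect the outcomes that can never be treated: those of all units before the window, and those of the donors. Put $O_{it}=(O,y_{i1}(0),\dots,y_{i,t-1}(0))$. Consider the following property. For all $i\in\E$, $2\le t\le S$ and bounded $\I_{t-1}$-measurable $\xi$,
\begin{equation}\label{eq:N}
E[\xi\mid O_{it}]=0\quad\Longrightarrow\quad E[\xi\mid O_{i,t+1}]=0 .
\end{equation}
In words, if something known at $t-1$ leaves no trace in $O$ or in the unit's own past, then it leaves none when the unit's next outcome is added. The linear counterpart of \eqref{eq:N} is as follows.

\begin{assumption}[Dynamic synthetic control]\label{as:dsc}
For each $i\in\E$ there are a lower triangular $S\times S$ matrix $A_i$ with unit diagonal and an affine function $m_i$ such that $v_i=A_iy_i(0)-m_i(O)$ satisfies $E[v_{it}\mid\I_{t-1}]=0$ for $1\le t\le S$.
\end{assumption}

Thus $v_{it}$ is the gap between $y_{it}(0)$ and a combination of donors and the unit's own lags. Adoption at $t$ may depend on $v_{it}$ in any way. When the signals are outcome histories, the assumption holds in any vector autoregression of order at most $T$, with martingale difference errors, in which no eligible unit's lags enter the equation of another. Section \ref{sec:factor} verifies it in factor models.

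\begin{theorem}\label{thm:id}
(a) The joint law of $(G_i,y_i(0),O)$ is identified for every $i\in\E$ if and only if \eqref{eq:N} holds.

(b) Suppose the signals and the untreated panel are jointly Gaussian. Then the following are equivalent: (i) property \eqref{eq:N}; (ii) Assumption \ref{as:dsc}; (iii) $E[\gamma]$ is identified for every aggregate; (iv) $E[\gamma^{(1)}]$ is identified.
\end{theorem}

By part (a), distributional effects are identified along with mean effects. The theorem also shows when learning from early adopters is harmful. Adoption hides their untreated outcomes, and identification fails if these outcomes forecast a follower's in a way that the donors and the follower's own past cannot reproduce.

\subsection{Estimation of aggregate effects}

To see the idea, take one unit with i.i.d.\ mean-zero untreated outcomes that adopts by date $S$. Its counterfactual $y_{G}(0)$ need not have mean zero. But $\sum_{t\le G}y_t(0)$ does, by Wald's identity. So $\sum_{t\le G}y_t$ is unbiased for the impact effect under every rule without foresight.

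In general, define
\[
\omega_i(g)=(A_i')^{-1}w_i(g),\qquad c_{it}(g)=\omega_{it}(\min\{g,t\}).
\]
A unit that is still waiting at date $t$ thus receives the weight it would have had by adopting at $t$. Let $\widehat A_i$, again unit lower triangular, and $\widehat m_i$ be estimated from the pre-treatment data. Define $\widehat\omega$ and $\widehat c$ from $\widehat A_i$. The estimator is
\begin{equation}\label{eq:est}
\widehat\gamma=\sum_{i\in\E}\sum_{t=1}^S\widehat c_{it}(G_i)\,\big(\widehat A_iy_i-\widehat m_i(O)\big)_t .
\end{equation}
Write $\widehat v_i=\widehat A_iy_i(0)-\widehat m_i(O)$ and $e(g)=\sum_{i,t}c_{it}(g_i)v_{it}$.

\begin{assumption}\label{as:cons}
The matrices $A_i$ and the law of $(v_i)_{i\in\E}$ do not depend on $T$. Moreover $\widehat A_i-A_i=o_p(1)$ and $\widehat v_i-v_i=o_p(1)$.
\end{assumption}

\begin{theorem}\label{thm:est}
For every rule and all effects,
\begin{equation}\label{eq:err}
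\widehat\gamma-\gamma=\sum_{i,t}\widehat c_{it}(G_i)\,\widehat v_{it}.
\end{equation}
Under Assumption \ref{as:dsc}, $E[e(G)]=0$ for every admissible $G$. If Assumption \ref{as:cons} also holds, then $\widehat\gamma-\gamma-e(G)=o_p(1)$, uniformly over rules and effects.
\end{theorem}

That is, $\widehat\gamma$ is asymptotically unbiased in the sense of Cao, Lu and Wu (2019) under all admissible rules. With the true coefficients it is exactly unbiased. By Theorem \ref{thm:id}(b), in a Gaussian panel where Assumption \ref{as:dsc} fails, no estimator of the impact effect is unbiased under all rules, whether linear or not.

\subsection{Inference methods}

The law of $e(G)$ depends on the unknown rule, so a placebo test that holds the realized schedule fixed is not appropriate. We let the placebo schedule respond to the placebo data.

Let $W_t$ be a finite-dimensional series observed before the window, such as the vector of outcomes or its first difference. Let $\widehat P_t(g)\ge0$ be the statistic computed from untreated outcomes as if the window were $t+1,\dots,t+S$ and the schedule were $g$. For our estimator we take
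\begin{equation}\label{eq:stat}
\widehat P_t(g)=\Big|\sum_{i,u}\widehat c_{iu}(g_i)\,\widehat v^{(t)}_{iu}\Big|\Big/\sigma(g),
\end{equation}
where $\widehat v^{(t)}$ is the residual array for that window and $\sigma(g)>0$ is any fixed scale. By \eqref{eq:err}, $\widehat P_0(G)=|\widehat\gamma-\gamma|/\sigma(G)$.

An integer $k$ describes what the policy makers see: $k=-1$ for past outcomes, $k=0$ for current outcomes, and $k\ge1$ for foresight. Let $\G_m$ be the finite set of nonrandomized rules whose decisions at each date $u$ depend only on $W_{-m},\dots,W_{u+k}$, with each coordinate rounded down to a multiple of $2^{-m}$ and clipped to $[-m,m]$. For $G\in\G_m$, let $G^{(t)}$ be the schedule it selects when the origin is moved to $t$. Let $\T$ be a block of consecutive origins at which $G^{(t)}$ and $\widehat P_t$ can be computed from pre-treatment data. Define
\[
\widehat\Lambda(x)=\max_{G\in\G_m}\frac1{|\T|}\sum_{t\in\T}\one\{\widehat P_t(G^{(t)})>x\},\qquad
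\widehat q=\inf\{x:\widehat\Lambda(x)\le\alpha\},
\]
where $\alpha\in(0,1)$.

\begin{assumption}\label{as:inf}
(a) $\{W_t\}_{t\in\mathbb Z}$ is stationary, ergodic and independent of $U$, and $\I_t=\sigma(U,W_u:u\le t+k)$ for $1\le t\le S$.

(b) There are fixed measurable functions $p_g\ge0$ such that $P_t(g)=p_g(W_{t+S},W_{t+S-1},\dots)$ satisfies $\max_{t\in\T\cup\{0\}}E\min\{1,\max_g|\widehat P_t(g)-P_t(g)|\}\to0$.

(c) No $P_0(g)$ has an atom in $(0,\infty)$, and at least one is positive almost surely.
\end{assumption}

\begin{theorem}\label{thm:inf}
Suppose Assumption \ref{as:inf} holds, $m\to\infty$ and $|\T|\to\infty$. Then
\[
\limsup_{T\to\infty}\ \sup_{G\ \mathrm{admissible}}\Pr\big(\widehat P_0(G)>\widehat q\,\big)\le\alpha .
\]
If also $\log|\G_m|=o(|\T|)$, the supremum converges to $\alpha$.

For $k=0$, both conclusions continue to hold when the $\I_t$ are enlarged, provided that each $P_0(g)$ is a function of the vectors $v_{\cdot1},\dots,v_{\cdot S}$, and each $v_{\cdot t}=(v_{it})_{i\in\E}$ is a function of $(W_u)_{u\le t}$ that is independent of the enlarged $\I_{t-1}$.
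\end{theorem}

Hence the worst-case coverage of $\widehat\gamma\pm\widehat q\,\sigma(G)$ tends to $1-\alpha$ when $m$ grows slowly. Too large an $m$ can only make the interval conservative. The theorem does not use Assumption \ref{as:dsc}. It applies to any statistic that satisfies Assumption \ref{as:inf}, even when effects are not identified, in which case $\widehat q$ absorbs the selection bias.

\subsection{Implementation}

\begin{enumerate}
\item[\textsc{Step} 1.] Specify the window, the eligible units, the horizon $k$ and the weights $w_i(g)$.
\item[\textsc{Step} 2.] Estimate the dynamic synthetic controls on the pre-treatment data, for example as in Appendix B, and compute \eqref{eq:est}.
\item[\textsc{Step} 3.] Compute $\widehat\Lambda$ by backward induction on the tree of rounded placebo paths, and report $\widehat\gamma\pm\widehat q\,\sigma(G)$.
\end{enumerate}
The cost of Step 3 is exponential in $n$. Section \ref{sec:eff} gives a closed-form interval for Gaussian errors.

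\section{The Cost of Endogenous Adoption in Factor Models}\label{sec:factor}

\subsection{Donors and foresight}

Consider the model
\begin{equation}\label{eq:factor}
y_{it}(0)=\nu_i+\lambda_i'f_t+\varepsilon_{it},\qquad a_i(L)\varepsilon_{it}=\eta_{it},
\end{equation}
with $f_t\in\mathbb R^r$ and $T\ge p$. Here $a_i(L)=\sum_{l=0}^pa_{il}L^l$ has $a_{i0}=1$ and all roots outside the unit circle, and $\varepsilon_i$ is the stationary solution. The shocks $\eta_{it}$ are independent of $f$, independent across units and i.i.d.\ over time, with mean zero and finite positive variance. Policy makers know the whole path of the factors and see the shocks $k\ge0$ periods ahead:
\[
\I_t=\sigma\big(U,\ f,\ \eta_{ju}:j\le N,\ u\le t+k\big).
\]
Write $a_i=(a_{i0},\dots,a_{ip})'$. The relevant balance condition is that there are weights $b_{ij}$ with
\begin{equation}\label{eq:span}
a_i\otimes\lambda_i=\sum_{j\in\D}b_{ij}\,a_j\otimes\lambda_j\qquad\text{for all }i\in\E .
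\end{equation}
It gives
\begin{equation}\label{eq:v}
v_{it}=a_i(L)(y_{it}(0)-\nu_i)-\sum_{j\in\D}b_{ij}a_j(L)(y_{jt}-\nu_j)=\eta_{it}-\sum_{j\in\D}b_{ij}\eta_{jt}.
\end{equation}
The corresponding $A_i$ is the lower triangular Toeplitz matrix of $a_i$.

\begin{theorem}\label{thm:factor}
(a) Let $k=0$. Then \eqref{eq:span} implies Assumption \ref{as:dsc}. If $f$ and $\eta$ are Gaussian, $(f_{1-T},\dots,f_S)$ has nonsingular variance and $S\ge2$, then $E[\gamma^{(1)}]$ is identified if and only if \eqref{eq:span} holds. For Lebesgue almost all loadings and autoregressive coefficients, \eqref{eq:span} holds if and only if $J\ge r(p+1)$.

(b) Let $k\ge0$ and suppose \eqref{eq:span} holds. The mean of an aggregate is identified if and only if, for all $i\in\E$ and $1\le t\le S$,
\begin{equation}\label{eq:flat}
\omega_{it}(g)\ \text{is constant over}\ \max\{1,t-k\}\le g\le t .
\end{equation}
In that case $E[e(G)]=0$ for every admissible rule.
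\end{theorem}

Thus the single estimator \eqref{eq:est} recovers every identified aggregate, whatever the foresight. For $k=0$, \eqref{eq:flat} is no restriction. Calendar-time totals, $w_{it}(g)=\bar w_{it}\one\{g\le t\}$, satisfy it for all $k$. With serially independent errors, so does the cumulative effect $w_{it}(g)=\one\{0\le t-g\le h\}$ for any $h\ge k$. The impact effect violates it as soon as $k\ge1$ and $S\ge2$.

\subsection{Efficiency}\label{sec:eff}

The estimator accumulates noise at every date on which a unit waits. We now show that this cannot be avoided. Consider the benchmark
\begin{equation}\label{eq:bench}
a(L)y_{it}(0)=\lambda_i'f_t+\eta_{it},\qquad \eta_{it}\ \text{i.i.d.}\ N(0,1),\qquad 1\le t\le S .
\end{equation}
The polynomial $a(L)$, with $a(0)=1$, the loadings and the pre-treatment outcomes are known constants. The $f_t$ are unknown constants. Let $\I_t=\sigma(U,\eta_{ju}:j\le N,\,u\le t+k)$. Rules may also depend on $f$. Worst cases are taken over $f$, rules and effects, and infima over all estimators.

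Assume that each $\lambda_i$ has first coordinate one and that $Q=\sum_{j\in\D}\lambda_j\lambda_j'$ is invertible. Put $K_{ij}=\lambda_i'Q^{-1}\lambda_j$, let $K$ be the matrix $(K_{ij})_{i,j\in\E}$, and let $\kappa=J\max_{i\in\E}K_{ii}$. Additive time effects correspond to $\lambda_i=1$, $K_{ij}=1/J$ and $\kappa=1$. We use \eqref{eq:est} with the true $a(L)$ and donor weights $b_{ij}=K_{ij}$. Define
\[
c_t(g)=(c_{it}(g_i))_{i\in\E},\qquad V(g)=\sum_{t=1}^Sc_t(g)'(I+K)c_t(g),\qquad \mu=\frac1n+\frac1J,\qquad B=n^2S\mu .
\]

\begin{theorem}\label{thm:eff}
In the benchmark with $k=0$, $E(\widehat\gamma-\gamma)^2=E[V(G)]$. Scale the aggregate so that $\sum_{t\ge u}|\omega_{it}(u)|\le1$ for all $i$ and $u$. For any schedule $g$ and $\epsilon\in(0,1)$, let $\sup_{g,\epsilon}$ denote the worst case when rules are restricted by $\max_i\Pr(G_i\ne g_i)\le\epsilon$. Then
\[
V(g)-18\kappa^2\Big(\epsilon^{1/4}+\frac{S\mu}{\epsilon^2}\Big)B
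\ \le\ \inf_{\widetilde\gamma}\sup_{g,\epsilon}E(\widetilde\gamma-\gamma)^2
\ \le\ \sup_{g,\epsilon}E(\widehat\gamma-\gamma)^2\ \le\ V(g)+4\kappa\epsilon B .
\]
\end{theorem}

If $\kappa$ is bounded, $S\mu\to0$ and $\epsilon=(S\mu)^{1/3}$, both ends equal $V(g)+o(B)$. So $\widehat\gamma$ is locally asymptotically minimax, with the exact constant, at every schedule for which $V(g)$ is of order $B$. The full variance must be paid even when only a vanishing fraction of units departs from a fixed schedule.

For the impact effect with additive time effects, $V(g)=\sum_t(N_t+N_t^2/J)$, where $N_t=\#\{i:g_i\ge t\}$. Only the $J$ donors appear in the denominator. In this regime, no estimator can reduce the risk to first order by using not-yet-treated units as further donors.

\begin{corollary}\label{cor}
Consider the benchmark, and write $1/a(z)=\sum_l\psi_lz^l$.

(a) Let $k=0$. Fix $a(L)$ and an event time $s$ with $\psi_{s-1}\ne0$. If $\kappa$ is bounded, $S\ge s$ and $S\mu\to0$, then the ratio of the worst-case mean squared error of $\widehat\gamma^{(s)}$ to the minimax mean squared error tends to one.

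(b) Let $R_k$ be the minimax mean squared error for $\gamma^{(1)}/n$. There is $c>0$, depending only on $\kappa$, such that
\[
\mu\le R_{-1}\le\kappa\mu,\qquad c\min\{1,S\mu\}\le R_0\le\kappa S\mu,\qquad R_k\ge\frac1{2\pi}\quad(k\ge1,\ S\ge2).
\]
With additive time effects, $R_{-1}=\mu$, and $R_0/(S\mu)\to1$ as $S\mu\to0$.
\end{corollary}

For fixed $\kappa$, uniformly consistent estimation of the impact effect under selection on current shocks is therefore possible exactly when $S=o(\min\{n,J\})$.

For $k=0$ the benchmark also has a closed-form interval, by the mixture method of Robbins (1970). For each real $u$, $\exp\{u\,e(G)-u^2V(G)/2\}$ has mean one. Fix $V_*>0$, integrate over $u\sim N(0,1/V_*)$ and apply Markov's inequality. Under every admissible rule, with probability at least $1-\alpha$,
\[
(\widehat\gamma-\gamma)^2\le(V(G)+V_*)\log\frac{V(G)+V_*}{\alpha^2V_*}.
\]

\section{Conclusion}

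Dynamic effects can be estimated from a few aggregate units even when adoption is triggered by the shock that it hides. What is needed is a synthetic control whose residual was unpredictable one period earlier, and in Gaussian panels nothing less will do. Not-yet-treated units then serve to measure the selection of the adopters.

The approach has limits. The window and the eligible set must be known. The cost of robustness grows with the time that units spend waiting. Our efficiency results concern a Gaussian benchmark with known coefficients, and our results with estimated coefficients hold for fixed $N$ and $S$. We have not studied performance with short pre-treatment periods.

\appendix
\numberwithin{equation}{section}

\section{Proofs of Results}

The negative identification results all use one construction.

\begin{lemma}\label{lem:two}
Fix $i\in\E$ and $2\le t\le S$. Let $\xi$ be a function of $X_1,\dots,X_{t-1}$ with $|\xi|\le1$ and $E[\xi\mid O_{it}]=0$. Define rules $G^+$ and $G^-$ as follows. All other eligible units adopt at date $1$. Unit $i$ adopts at $t$ if $U\le(1\pm\xi)/2$, and at $t-1$ otherwise. Let all treated outcomes be zero. Then both rules are admissible and give the data the same law. For every integrable function $Z$ of the untreated panel and every aggregate,
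\begin{align}
E\big[Z\big(\one\{G_i^+=t\}-\one\{G_i^-=t\}\big)\big]&=E[\xi Z],\label{eq:two1}\\
E[\gamma^+]-E[\gamma^-]&=-\big(w_i(t)-w_i(t-1)\big)'E[\xi\,y_i(0)].\label{eq:two2}
\end{align}
\end{lemma}

\begin{proof}
The choice between $t-1$ and $t$ is $\I_{t-1}$-measurable, so the rules are admissible. Under both rules the data are the same function of $(G_i,O_{it})$, and $\Pr(G_i^\pm=t\mid O_{it})=1/2$. Hence the laws agree. Integrating out $U$ gives \eqref{eq:two1}. Since treated outcomes are zero, $\gamma^\pm=-\sum_jw_j(G_j^\pm)'y_j(0)$, and \eqref{eq:two2} follows from \eqref{eq:two1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
(a) Suppose \eqref{eq:N} holds, and let $G$ and $G'$ be admissible rules that, with their effects, give the same law of the data. For $1\le t\le S$ put $\xi_t=\one\{G_i>t\}-\one\{G_i'>t\}$, which is $\I_t$-measurable. On the event $\{G_i>t\}$ the vector $O_{i,t+1}$ is observed. So for bounded $h$, $E[\one\{G_i>t\}h(O_{i,t+1})]$ is determined by the law of the data. This gives $E[\xi_t\mid O_{i,t+1}]=0$. Applying \eqref{eq:N} at dates $t+1,\dots,S$ in turn gives $E[\xi_t\mid O_{i,S+1}]=0$. As this holds for every $t$, the pairs $(G_i,O_{i,S+1})$ and $(G_i',O_{i,S+1})$ have the same law.

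Conversely, let $\xi$ violate \eqref{eq:N} at $(i,t)$. Integrating out $U$ does not change its conditional means given untreated outcomes. After rescaling, we may therefore use it in Lemma \ref{lem:two}. Taking $Z=E[\xi\mid O_{i,t+1}]$ in \eqref{eq:two1} shows that the two rules give different laws to $(G_i,O_{i,t+1})$.

(b) We show (ii)$\Rightarrow$(i)$\Rightarrow$(iii)$\Rightarrow$(iv)$\Rightarrow$(ii). Assume (ii), and take any vector $\beta$ and scalar $u$. Given $\I_{t-1}$, the variables $\beta'O_{it}+uv_{it}$ and $\beta'O_{it}$ are Gaussian with the same conditional mean and nonrandom conditional variances. Hence, for a constant $C(\beta,u)$,
\[
E\big[e^{\mathrm i(\beta'O_{it}+uv_{it})}\mid\I_{t-1}\big]=C(\beta,u)\,E\big[e^{\mathrm i\beta'O_{it}}\mid\I_{t-1}\big].
\]
Let $\xi$ be bounded and $\I_{t-1}$-measurable with $E[\xi\mid O_{it}]=0$. Multiplying by $\xi$ and taking expectations gives $E[\xi e^{\mathrm i(\beta'O_{it}+uv_{it})}]=0$. By uniqueness of Fourier transforms, $E[\xi\mid O_{it},v_{it}]=0$. Since $(O_{it},v_{it})$ and $O_{i,t+1}$ generate the same $\sigma$-field, (i) holds.

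Next, $\gamma=\sum_iw_i(G_i)'y_i-\sum_iw_i(G_i)'y_i(0)$, so (i) implies (iii) by part (a). Clearly (iii) implies (iv).

Finally, suppose (ii) fails for row $t$ of unit $i$. Then $t\ge2$, since the first row only requires centering. Let $\Pi$ be the orthogonal projection in $L^2$ onto the closed linear span of the centered coordinates of $X_1,\dots,X_{t-1}$. For a linear function $Z$ of the panel, $E[Z\mid\I_{t-1}]=E[Z]+\Pi Z$. The failure therefore means that $\Pi y_{it}(0)$ lies outside the finite-dimensional space spanned by the coordinates of $\Pi O_{it}$. Let $\zeta\ne0$ be its component orthogonal to that space. Since $\Pi\zeta=\zeta$, the variable $\zeta$ is uncorrelated with $O_{it}$, hence independent of it, and $\mathrm{Cov}(\zeta,y_{it}(0))=\mathrm{Var}(\zeta)$. Apply Lemma \ref{lem:two} with $\xi=\mathrm{sign}(\zeta)$. For the impact effect, \eqref{eq:two2} equals
\[
-E[\xi\,(y_{it}(0)-y_{i,t-1}(0))]=-E|\zeta|\ne0,
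\]
so (iv) fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
We have $\widehat A_iy_i-\widehat m_i(O)=\widehat v_i+\widehat A_i\tau_i$. Since $\widehat A_i$ is lower triangular, $(\widehat A_i\tau_i)_t=0$ for $t<G_i$. For $t\ge G_i$, $\widehat c_{it}(G_i)=\widehat\omega_{it}(G_i)$. Therefore
\[
\sum_t\widehat c_{it}(G_i)(\widehat A_i\tau_i)_t=\widehat\omega_i(G_i)'\widehat A_i\tau_i=w_i(G_i)'\tau_i ,
\]
which proves \eqref{eq:err}. The variable $\min\{G_i,t\}$ is determined by the events $\{G_i\le u\}$ with $u\le t-1$. So $c_{it}(G_i)$ is bounded and $\I_{t-1}$-measurable, and $E[c_{it}(G_i)v_{it}]=0$. Finally,
\[
|\widehat\gamma-\gamma-e(G)|\le\max_g\Big|\sum_{i,t}\big(\widehat c_{it}(g_i)\widehat v_{it}-c_{it}(g_i)v_{it}\big)\Big| .
\]
The right side involves neither the rule nor the effects, and is $o_p(1)$ by Assumption \ref{as:cons}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inf}]
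Let $\F_t=\sigma(W_u:u\le t)$ and $\Lambda(x)=\sup_G\Pr(P_0(G)>x)$, the supremum being over admissible rules. Let $\widetilde\Lambda$ be $\widehat\Lambda$ with $P_t$ in place of $\widehat P_t$. Fix $x$ in the first three steps.

\medskip\noindent\underline{Step 1.} We solve the control problem. A history at date $t$ is the list of adoption decisions through $t$, so a history at $S$ is a schedule. Set $D_{S+1}(g)=\one\{P_0(g)>x\}$. For a history $h$ at $t-1$, set
\[
D_t(h)=\max_{h'}E[D_{t+1}(h')\mid\F_{t+k}],
\]
where $h'$ ranges over the finitely many extensions of $h$ to date $t$. The history $h_t$ of an admissible rule is $\I_t$-measurable, and $U$ is independent of $W$. Hence $E[D_{t+1}(h_t)\mid\I_t]\le D_t(h_{t-1})$. Equality holds for the nonrandomized rule $G^*$ that always picks the first maximizer. With $Z_0=E[D_1\mid\F_k]$, it follows that
\begin{equation}\label{eq:dp}
\Pr(P_0(G)>x\mid\F_k)\le Z_0\ \text{ for admissible }G,\qquad E[Z_0]=\Pr(P_0(G^*)>x)=\Lambda(x).
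\end{equation}

\medskip\noindent\underline{Step 2.} We show $\widetilde\Lambda(x)\ge\Lambda(x)-o_p(1)$. As $m$ grows, the finite $\sigma$-fields available to $\G_m$ at date $u$ increase and generate $\F_{u+k}$. So each event $\{G_i^*\le u\}$ can be approximated in probability by an event in one of them. Let unit $i$ adopt at the first $u$ at which its approximating event occurs. For any $\delta>0$ this yields a fixed rule $G$, belonging to $\G_m$ for all large $m$, with $\Pr(G\ne G^*)\le\delta$. By stationarity and the mean ergodic theorem, its average in $\widetilde\Lambda(x)$ converges in probability to $\Pr(P_0(G)>x)\ge\Lambda(x)-\delta$.

\medskip\noindent\underline{Step 3.} We show $\widetilde\Lambda(x)\le\Lambda(x)+o_p(1)$ if $\log|\G_m|=o(|\T|)$. For $G\in\G_m$ let
\[
d_t(G)=\one\{P_t(G^{(t)})>x\}-\Pr(P_t(G^{(t)})>x\mid\F_{t+k}).
\]
With $\ell=S+|k|$, $d_t(G)$ is $\F_{t+k+\ell}$-measurable. Along each residue class of $t$ modulo $\ell$, it is thus a martingale difference sequence bounded by one. Azuma's inequality and a union bound give, for $\delta>0$,
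\[
\Pr\Big(\max_{G\in\G_m}\frac1{|\T|}\sum_{t\in\T}d_t(G)>\delta\Big)\le\ell\,|\G_m|\exp\big(-\delta^2\lfloor|\T|/\ell\rfloor/2\big)\to0 .
\]
Let $Z_t$ be the time shift of $Z_0$. By \eqref{eq:dp}, the conditional probability in $d_t(G)$ is at most $Z_t$, whatever $G$ is. Hence $\widetilde\Lambda(x)\le|\T|^{-1}\sum_{t\in\T}Z_t+o_p(1)=\Lambda(x)+o_p(1)$.

\medskip\noindent\underline{Step 4.} For $0\le x<x'$,
\[
0\le\Lambda(x)-\Lambda(x')\le\sum_g\Pr(x<P_0(g)\le x').
\]
By Assumption \ref{as:inf}(c), $\Lambda$ is therefore continuous on $[0,\infty)$, and it decreases from one to zero. By Assumption \ref{as:inf}(b), for each $\delta>0$ the fraction of origins with $\max_g|\widehat P_t(g)-P_t(g)|>\delta$ is $o_p(1)$. So
\[
\widetilde\Lambda(x+\delta)-o_p(1)\le\widehat\Lambda(x)\le\widetilde\Lambda(x-\delta)+o_p(1),
\]
and Steps 2 and 3 hold for $\widehat\Lambda$ at every $x>0$. In the same way, $\sup_G\Pr(\widehat P_0(G)>x)\to\Lambda(x)$.

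For small $\delta>0$ choose $0<x_1<x_2$ with $\Lambda(x_1)=\alpha+\delta$ and $\Lambda(x_2)=\alpha-\delta$. By Step 2, $\Pr(\widehat q\ge x_1)\to1$. Since $\widehat q$ does not depend on the rule, the upper limit of the worst-case size is at most $\alpha+\delta$. Under the growth condition, Step 3 gives $\Pr(\widehat q\le x_2)\to1$, so the lower limit is at least $\alpha-\delta$. Let $\delta\to0$.

For the last claim, backward induction shows that $D_t(h)$ is a function of $v_{\cdot1},\dots,v_{\cdot t}$. Each conditional expectation in Step 1 with $t<S$ just integrates out $v_{\cdot,t+1}$, whether one conditions on $\F_t$ or on the enlarged $\I_t$. Hence $\Lambda$ is unchanged and Step 4 applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:factor}]
(a) Under \eqref{eq:span}, the residual \eqref{eq:v} has mean zero and is independent of $\I_{t-1}$. This is Assumption \ref{as:dsc}. In the Gaussian case, by Theorem \ref{thm:id}(b), it remains to derive \eqref{eq:span} from that assumption. Write
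\[
v_{iS}=\text{constant}+\sum_{j,t}\beta_{jt}y_{jt}(0),
\]
where $\beta_{iS}=1$ and $\beta_{jS}=0$ for the other eligible units. This variable is uncorrelated with every square-integrable $\I_{S-1}$-measurable variable. Two such variables are
\[
\sum_t\Big(\sum_j\beta_{jt}\lambda_j\Big)'f_t\qquad\text{and, for each }j,\qquad\sum_t\beta_{jt}\varepsilon_{jt}-\beta_{jS}\,a_j(L)\varepsilon_{jS}.
\]
The second involves only dates before $S$. By independence, the covariance of each with $v_{iS}$ equals its own variance, which must then be zero. The variance matrices of the factors and of any finite stretch of $\varepsilon_j$ are nonsingular. Hence $\sum_j\beta_{jt}\lambda_j=0$ for all $t$, and $\beta_{j,S-l}=\beta_{jS}a_{jl}$ for $0\le l\le p$. Together these give $\sum_j\beta_{jS}\,a_j\otimes\lambda_j=0$, which is \eqref{eq:span}.

For any $u\ne0$, $u'(a\otimes\lambda)$ is a nonzero polynomial in $\lambda$ and the free coordinates of $a$. So $a\otimes\lambda$ avoids any given proper subspace for almost all parameters. By induction and Fubini's theorem, any $r(p+1)$ or fewer of the vectors $a_j\otimes\lambda_j$ are almost always linearly independent. The generic statement follows.

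(b) Under \eqref{eq:flat}, $c_{it}(G_i)$ is determined by the events $\{G_i\le u\}$ with $u\le t-k-1$. These are independent of $v_{it}$, so $E[e(G)]=0$. By \eqref{eq:err} with the true coefficients, $E[\gamma]=E[\widehat\gamma]$, which is identified.

If \eqref{eq:flat} fails, then $\omega_{it}(g)\ne\omega_{it}(g+1)$ for some $i$, $t$ and $\max\{1,t-k\}\le g<t$. Let $\xi=(\arctan\eta_{it}-E\arctan\eta_{it})/\pi$. It has mean zero, is known at date $g$, is independent of $O_{i,g+1}$, and has $E[\xi\eta_{it}]>0$. Apply Lemma \ref{lem:two} with the dates $g$ and $g+1$. The vector $E[\xi A_iy_i(0)]$ has $E[\xi\eta_{it}]$ in position $t$ and zeros elsewhere. So \eqref{eq:two2} equals $-(\omega_{it}(g+1)-\omega_{it}(g))E[\xi\eta_{it}]\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
We first record some properties of $K$. For $i,i'\in\E$ we have $\sum_{j\in\D}K_{ij}\lambda_j=\lambda_i$ and $\sum_{j\in\D}K_{ij}K_{i'j}=K_{ii'}$. In particular $\sum_{j\in\D}K_{ij}=1$. By the Cauchy--Schwarz inequality,
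\begin{equation}\label{eq:K}
\kappa\ge1,\qquad|K_{ii'}|\le\kappa/J,\qquad n^2\mu\le\one'(I+K)\one\le\kappa n^2\mu .
\end{equation}
Under the scaling, $|c_{it}(\cdot)|\le1$, so $V(g)\le\kappa B$. Also $B=nS+n^2S/J$.

\medskip\noindent\underline{Step 1.} We prove the upper bound. The vector $v_{\cdot t}$ is $N(0,I+K)$, is $\I_t$-measurable and is independent of $\I_{t-1}$. The vector $c_t(G)$ is $\I_{t-1}$-measurable. So $\widehat\gamma-\gamma=\sum_tc_t(G)'v_{\cdot t}$ is a sum of martingale differences with second moment $E[V(G)]$. Each unit with $G_i\ne g_i$ changes each term of $V$ by at most $1+4\kappa n/J$. Hence $E[V(G)]\le V(g)+4\kappa\epsilon B$.

\medskip\noindent\underline{Step 2.} We construct a least favorable family. Write $c_{it}=c_{it}(g_i)$ and $x_{it}=a(L)y_{it}(0)$. Let all treated outcomes be zero. The data are then equivalent to $G$, the donors' $x_{jt}$, and the $x_{it}$ with $t<G_i$. Moreover $\gamma$ equals a function of the data minus
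\[
H=\sum_{i\in\E}H_i(G_i),\qquad H_i(u)=\sum_{t\ge u}\omega_{it}(u)x_{it}.
\]
It suffices to bound the risk of an arbitrary estimator $\widetilde H$ of $H$.

Put $\Delta=\epsilon/S$ and $\theta_0=\Delta/(1+\kappa n/J)$. For $|\theta|\le\theta_0$ set $f_t=\theta Q^{-1}\sum_{i\in\E}c_{it}\lambda_i$. Then every $x_{jt}$ has mean $\theta d_{jt}$, where $d_{jt}=\sum_{i\in\E}K_{ji}c_{it}$. For eligible $i$ we have $|d_{it}|\le\kappa n/J$, so $|\theta d_{it}|+|\theta c_{it}|\le\Delta$.

Let $\phi$ be the standard normal density, $h(x)=\phi(|x|+\Delta)$ and $\rho=\int h\ge1-\Delta$. Units act independently. A unit that has not adopted before a date $t<g_i$ in the window sees $x_{it}$ and keeps waiting with probability
\[
\frac{h(x_{it}+\theta c_{it})}{\phi(x_{it}-\theta d_{it})}.
\]
This is at most one because $|x-\theta d_{it}|\le|x+\theta c_{it}|+\Delta$. A unit that reaches $g_i$ adopts then. The rule is admissible. At each date $t<g_i$ the overall probability of waiting is $\rho$. So the law of $G$ does not depend on $\theta$, and $\Pr(G_i\ne g_i)\le1-\rho^S\le\epsilon$.

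\medskip\noindent\underline{Step 3.} We bound the information about $\theta$. Split $V(g)=V_0+V_1+V_2$, where
\[
V_0=\sum_tc_t(g)'Kc_t(g),\qquad V_1=\sum_i\sum_{t<g_i}c_{it}^2,\qquad V_2=\sum_i\sum_{t\ge g_i}c_{it}^2 .
\]
The donors contribute Fisher information $\sum_t\sum_{j\in\D}d_{jt}^2=V_0$. Given $G$, the observed $x_{it}$ of the eligible units are independent with densities $h(\cdot+\theta c_{it})/\rho$. For a standard normal $Z$,
\[
\int (h')^2/h=E[Z^2\one\{|Z|>\Delta\}]\le1 .
\]
A cell with $t<g_i$ is observed with probability $\rho^t$, and so contributes at most $\rho^{t-1}c_{it}^2$. The total information is at most $V_0+V_1$.

\medskip\noindent\underline{Step 4.} We decompose $H$. Since $G_i\le g_i$,
\[
H_i(G_i)=\sum_tc_{it}(G_i)x_{it}-\sum_{t<g_i}c_{it}x_{it}\one\{G_i>t\}.
\]
Here $c_{it}(G_i)$ is independent of $x_{it}$, and $E_\theta[x_{it}\one\{G_i>t\}]=-\theta c_{it}\rho^t$ for $t<g_i$. So $E_\theta[H]=M\theta$, where
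\[
M=\sum_{i,t}E[c_{it}(G_i)]\,d_{it}+\sum_i\sum_{t<g_i}\rho^tc_{it}^2\ \ge\ V_0+V_1-2\kappa\epsilon B .
\]
The inequality uses $\sum_{i,t}c_{it}d_{it}=V_0$, $|E[c_{it}(G_i)]-c_{it}|\le2\epsilon$ and $\rho^t\ge1-\epsilon$. We can now write $H=M\theta+H^\circ+R$. Here $H^\circ=\sum_i\sum_{t\ge g_i}c_{it}\eta_{it}$, and $R$ is the centered sum of the variables $H_i(G_i)-H_i(g_i)$, which are independent given $\theta$.

The term $H^\circ$ has mean zero and variance $V_2$. It is independent of the data, because its shocks are neither observed nor used by the rule. Next, $|H_i(u)|\le\max_t|x_{it}|$ for all $u$, and $E[x_{it}^4]\le10$ because $|\theta d_{it}|\le1$. By the Cauchy--Schwarz inequality,
\[
E_\theta[R^2]\le4\sum_iE\big[\max_tx_{it}^2\,\one\{G_i\ne g_i\}\big]\le4n\sqrt{10S\epsilon}\le13\sqrt\epsilon\,B .
\]

\medskip\noindent\underline{Step 5.} Draw $\theta$ from the density $\theta_0^{-1}\cos^2(\pi\theta/2\theta_0)$ on $[-\theta_0,\theta_0]$. Its Fisher information is $I_0=\pi^2/\theta_0^2\le\pi^2\kappa^2(S\mu/\epsilon^2)B$. We use the van Trees inequality (Gill and Levit, 1995). For a likelihood that is absolutely continuous in $\theta$, with mean-zero score and information at most $I$, it states that any estimator of $M\theta$ has average squared error at least $M^2/(I+I_0)$. Since $M^2/x\ge2M-x$ for $x>0$, the variable $X=\widetilde H-M\theta-H^\circ$ satisfies
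\[
E[X^2]\ge\frac{M^2}{V_0+V_1+I_0}+V_2\ge V(g)-4\kappa\epsilon B-I_0 .
\]
With $\delta=\epsilon^{1/4}$ we have $(X-R)^2\ge(1-\delta)X^2-R^2/\delta$. Therefore
\[
E(\widetilde H-H)^2\ge V(g)-\kappa\delta B-4\kappa\epsilon B-I_0-13\delta B\ge V(g)-18\kappa^2\Big(\epsilon^{1/4}+\frac{S\mu}{\epsilon^2}\Big)B .
\]
The worst case over $\theta$ is at least this average.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) For $u\le S-s+1$ we have $\omega_{it}(u)=\psi_{u+s-1-t}$, with $\psi_l=0$ for $l<0$. For later $u$, $\omega_i(u)=0$. Divide the aggregate by $\Psi=\sum_{l<s}|\psi_l|$ to meet the scaling in Theorem \ref{thm:eff}. At the schedule where nobody adopts, \eqref{eq:K} gives
\[
V\ge(\psi_{s-1}/\Psi)^2(S-s+1)n^2\mu\ge(\psi_{s-1}/\Psi)^2B/s .
\]
So $\max_gV(g)$ is of order $B$. It bounds the worst-case risk of $\widehat\gamma$ from above. Theorem \ref{thm:eff} at a maximizing schedule, with $\epsilon=(S\mu)^{1/3}$, bounds the minimax risk from below by $\max_gV(g)-o(B)$.

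(b) Let $k=-1$. Replace $c_{it}(G_i)$ in \eqref{eq:est} by $\one\{G_i=t\}$, which now depends only on $U$ and earlier shocks. The error $\sum_{i,t}\one\{G_i=t\}v_{it}$ is a sum of martingale differences with second moment at most $n+\kappa n^2/J\le\kappa n^2\mu$. For the lower bound, let all units adopt at date $1$ in Steps 2--5 above. No unit waits, so $\theta_0$ may be arbitrarily large, $R=0$, $V_1=0$ and $M=V_0$. Letting $\theta_0\to\infty$ gives the bound $V_0+V_2=\one'(I+K)\one\ge n^2\mu$.

Let $k=0$. The upper bound is $V\le\kappa B$. Choose $\epsilon$ and $\mu_0>0$, depending only on $\kappa$, with $18\kappa^2(\epsilon^{1/4}+\mu_0/\epsilon^2)\le1/2$. If $\mu>\mu_0$, then $R_0\ge R_{-1}>\mu_0$. Otherwise let $S'=\min\{S,\lfloor\mu_0/\mu\rfloor\}$, and apply Theorem \ref{thm:eff} to a window of length $S'$ with all $g_i=S'$, so that $V(g)\ge n^2S'\mu$. In the least favorable family every unit has adopted by $S'$. Setting $f_t=0$ afterwards, the later dates add only independent noise. Hence $R_0\ge S'\mu/2\ge\min\{S\mu,\mu_0/2\}/2$. With additive time effects $\max_gV(g)=B$, so part (a) with $s=1$ gives $R_0/(S\mu)\to1$.

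Let $k\ge1$ and $S\ge2$. Set $f$ and the treated outcomes to zero. Let $G_i^\pm=2$ if $\pm\eta_{i2}>0$, and $G_i^\pm=1$ otherwise. The two rules give the data the same law, while $H=\sum_i\eta_{i,G_i}$ has mean $\pm n/\sqrt{2\pi}$. Any estimator has absolute bias at least $n/\sqrt{2\pi}$ under one of them.
\end{proof}

\section{Primitive Assumptions}

We give a feasible estimator for model \eqref{eq:factor} with fixed $N$. It covers stationary and integrated factors alike. Least squares weights need not balance the factors (Ferman and Pinto, 2021), so we use other units as instruments, as Shi et al.\ (2021) do.

\begin{condition}\label{cond}
Model \eqref{eq:factor} holds with $k=0$, and the shocks have continuous distributions. The series $\Delta f_t$ is stationary and ergodic, and $F_t=(\Delta f_t',\dots,\Delta f_{t-p}')'$ has a finite nonsingular second moment matrix. For each $i\in\E$ there is a known set $\D_i\subset\D$ such that the vectors $a_j\otimes\lambda_j$, $j\in\D_i$, are linearly independent, their span contains $a_i\otimes\lambda_i$, and the loadings of the units outside $\D_i\cup\{i\}$ span $\mathbb R^r$.
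\end{condition}

For almost all parameters, any $r(p+1)$ donors can serve as $\D_i$, provided $N\ge r(p+2)+1$.

Fix $i\in\E$. Let $x_t$ collect $y_{i,t-l}(0)$ for $1\le l\le p$, and $y_{j,t-l}$ for $j\in\D_i$ and $0\le l\le p$. By \eqref{eq:v}, $y_{it}(0)=\text{constant}+\beta'x_t+v_{it}$. Let $z_t$ collect $\Delta y_{j,t-l}(0)$, with $0\le l\le p$ for $j\notin\D_i\cup\{i\}$, and with $2\le l\le p+1$ for $j\in\D_i\cup\{i\}$. Let $\widehat\beta$ minimize $\Vert\sum_tz_t(\Delta y_{it}-\beta'\Delta x_t)\Vert$ over the pre-treatment sample. Its own-lag coefficients define $\widehat A_i$. With $h=\lceil T^{1/4}\rceil$, put
\[
\widehat v^{(t)}_{iu}=y_{i,t+u}(0)-\widehat\beta'x_{t+u}-\frac1h\sum_{l=0}^{h-1}\big(y_{i,t-l}-\widehat\beta'x_{t-l}\big),\qquad\widehat v_i=\widehat v_i^{(0)} .
\]

\begin{lemma}
Under Condition \ref{cond}, Assumptions \ref{as:dsc} and \ref{as:cons} hold. For any aggregate with nonzero weights, the conclusions of Theorem \ref{thm:inf} hold for the statistic \eqref{eq:stat}, with $W_t=(\Delta y_{jt}(0))_{j\le N}$ and the information sets of Section 3.1.
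\end{lemma}

\begin{proof}
Assumption \ref{as:dsc} follows from Theorem \ref{thm:factor}. The series $W_t$ is stationary and ergodic, because $\eta$ is i.i.d.\ and independent of $\Delta f$.

We show that $E[z_t\Delta x_t']$ has full column rank. Suppose $E[z_t\Delta x_t']b=0$. Write $b'x_t=\sum_{j\in\D_i\cup\{i\}}b_j(L)y_{jt}(0)$, with $b_{i0}=0$. The factor part of $b'\Delta x_t$ is $u'F_t$, where $u=\sum_jb_j\otimes\lambda_j$. The instruments from outside $\D_i\cup\{i\}$ give $E[F_tF_t']u=0$, so $u=0$.

For $j\in\D_i\cup\{i\}$ let $\zeta_t=(b_j(L)-b_{j0}a_j(L))\varepsilon_{jt}$, a combination of $\varepsilon_{j,t-1},\dots,\varepsilon_{j,t-p}$. Put $C(l)=E[\zeta_t\varepsilon_{j,t-l}]$. Since $\Delta\eta_{jt}$ is uncorrelated with the instruments from unit $j$, these instruments give
\[
2C(l)-C(l+1)-C(l-1)=0\qquad\text{for }2\le l\le p+1 .
\]
The Yule--Walker equations give $\sum_{m=0}^pa_{jm}C(l-m)=0$ for $l\ge p+1$. The second differences of $C$ obey the same recursion for $l\ge p+2$, so they vanish for all $l\ge2$. Thus $C$ is affine on $l\ge1$. It tends to zero, so it vanishes there. Hence $E[\zeta_t^2]=0$ and $b_j=b_{j0}a_j$. Now $u=\sum_{j\in\D_i}b_{j0}\,a_j\otimes\lambda_j=0$ forces $b=0$.

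Both $\sum_tz_tv_{it}$ and $\sum_tz_tv_{i,t-1}$ are sums of uncorrelated mean-zero terms with bounded variance. Together with the ergodic theorem, this gives $\widehat\beta-\beta=O_p(T^{-1/2})$. Let bars denote averages over the $h$ dates ending at $t$. Then
\[
\widehat v^{(t)}_{iu}-v_{i,t+u}=-\bar v_i-(\widehat\beta-\beta)'(x_{t+u}-\bar x).
\]
Uniformly in $t$, $E|\bar v_i|=O(h^{-1/2})$ and $E\Vert x_{t+u}-\bar x\Vert=O(h)$. Since $hT^{-1/2}\to0$, this proves Assumption \ref{as:cons} and the convergence in Assumption \ref{as:inf}(b).

Almost surely $v_{it}=\lim_{m\to\infty}m^{-1}\sum_{l=1}^m(v_{it}-v_{i,t-l})$, so $v_{it}$ is a fixed function of $(W_u)_{u\le t}$. The vector $v_{\cdot t}$ is independent of $\I_{t-1}$. For each $g$, either $e(g)=0$, or $e(g)$ contains some $\eta_{it}$ with a nonzero coefficient and so has a continuous law. The latter holds for some $g$: if $t$ is the last nonzero position of $w_i(g_i)$, then $c_{it}(g_i)=w_{it}(g_i)\ne0$. This verifies Assumption \ref{as:inf}(c) and the proviso in the last part of Theorem \ref{thm:inf}.
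\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\small
\item Andrews, D. W. K. (2003). End-of-sample instability tests. \emph{Econometrica} 71.
\item Arellano, M., and S. Bond (1991). Some tests of specification for panel data. \emph{Review of Economic Studies} 58.
\item Arkhangelsky, D., and D. Hirshberg (2023). Large-sample properties of the synthetic control method under selection on unobservables. arXiv:2311.13575.
\item Ashenfelter, O. (1978). Estimating the effect of training programs on earnings. \emph{Review of Economics and Statistics} 60.
\item Bloom, H. S. (1984). Accounting for no-shows in experimental evaluation designs. \emph{Evaluation Review} 8.
\item Cao, J., S. Lu, and H. Wu (2019). Synthetic control inference for staggered adoption. arXiv:1912.06320.
\item Cattaneo, M. D., Y. Feng, F. Palomba, and R. Titiunik (2025). Uncertainty quantification in synthetic controls with staggered treatment adoption. arXiv:2210.05026.
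\item Chernozhukov, V., K. W\"uthrich, and Y. Zhu (2021). An exact and robust conformal inference method for counterfactual and synthetic controls. \emph{Journal of the American Statistical Association} 116.
\item de Chaisemartin, C., and X. D'Haultf{\oe}uille (2018). Fuzzy differences-in-differences. \emph{Review of Economic Studies} 85.
\item Diggle, P., and M. G. Kenward (1994). Informative drop-out in longitudinal data analysis. \emph{Applied Statistics} 43.
\item Ferman, B., and C. Pinto (2021). Synthetic controls with imperfect pretreatment fit. \emph{Quantitative Economics} 12.
\item Freyaldenhoven, S., C. Hansen, and J. M. Shapiro (2019). Pre-event trends in the panel event-study design. \emph{American Economic Review} 109.
\item Ghanem, D., P. H. C. Sant'Anna, and K. W\"uthrich (2022). Selection and parallel trends. arXiv:2203.09001, revised 2026.
\item Gill, R. D., and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.
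\item Heckman, J. J., and R. Robb (1985). Alternative methods for evaluating the impact of interventions: an overview. \emph{Journal of Econometrics} 30.
\item Hirano, K., G. W. Imbens, G. Ridder, and D. B. Rubin (2001). Combining panel data sets with attrition and refreshment samples. \emph{Econometrica} 69.
\item Kohler, M., and H. Walk (2013). On data-based optimal stopping under stationarity and ergodicity. \emph{Bernoulli} 19.
\item Marx, P., E. Tamer, and X. Tang (2022). Parallel trends and dynamic choices. arXiv:2207.06564.
\item Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics} 41.
\item Shi, X., K. Li, W. Miao, M. Hu, and E. Tchetgen Tchetgen (2021). Theory for identification and inference with synthetic controls: a proximal causal inference framework. arXiv:2108.13935.
\item Tang, X. (2026). Heterogeneous dynamics and treatment effects in staggered designs without parallel trends. arXiv:2612.49313.
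\item Wald, A. (1944). On cumulative sums of random variables. \emph{Annals of Mathematical Statistics} 15.
\item Wang, Y., and Y. Xu (2026). Design-robust estimators for causal panel analysis. arXiv:2612.19704.
\item Zhang, W. (2026). Causal inference under dynamic selection and latent heterogeneity. arXiv:2609.17170.
\end{list}

\end{document}
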